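# Robust and Sample-Efficient Hamiltonian Learning without Sparsity, from Model-Independent Single-Qubit Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method for characterizing a large quantum device is most useful when it needs little control and few assumptions. Scalable Hamiltonian learning with single-qubit operations has relied on locality or on sparsity in the Pauli basis. We show that, as far as experimental cost is concerned, a short description of any kind is enough. For every $n$-qubit Hamiltonian of norm at most one, two rounds of random single-qubit circuits, without feed-forward, produce a classical record against which any $M$ candidates can be tested. Candidates at normalized Frobenius distance at least $\epsilon$ are rejected, and those within $\epsilon/\mathrm{poly}(n)$ are accepted. The total evolution time is $\mathrm{poly}(n,1/\epsilon)\log M$, and the circuits do not depend on the candidates. Unknown, correlated preparation and measurement errors are tolerated if their combined $n$-qubit fidelity is at least $0.9$; the single-qubit gates are assumed ideal. Hence any bounded family that a quantum computer can learn in polynomial evolution time can also be learned in polynomial evolution time by this one experiment. If every bipartition has inverse-polynomial coupling, $O(\log M)$ nonadaptive runs suffice, and the same holds for unitary gates. We also prove that, without feed-forward, runs with $\Omega(n/\log n)$ evolutions are necessary. Our classical post-processing takes exponential time in general.

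## 1 Introduction

Calibrating a quantum simulator or processor requires finding the Hamiltonian that it implements. Without prior information this takes resources exponential in the number of qubits [1]. The central question is therefore how little one must assume, about the Hamiltonian and about the apparatus, for the experimental cost to become polynomial.

Yu, Sun, Han and Yuan [2] proposed a protocol that needs no interaction graph, uses only single-qubit operations, and resists state preparation and measurement (SPAM) errors. It assumes that the Hamiltonian is sparse in the Pauli basis. Their paper ends by raising three issues: non-sparse Hamiltonians, SPAM-robust use of the coherent part of the dynamics, and the possible benefit of entanglement.

Later work reached the Heisenberg limit for sparse Hamiltonians [3,4] and determined which parameters survive unknown SPAM errors [5,6]. Other protocols estimate individual Pauli coefficients of an arbitrary bounded Hamiltonian [7,8,9]. An entrywise estimate, however, says nothing when all coefficients are exponentially small. This already happens for a tensor power of a generic few-qubit reflection, which has a very short description.

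With entangling measurements, short descriptions are known to suffice. Jerbi et al. [10] learn any polynomial-size circuit from polynomially many global Clifford measurements; see also [11]. They also prove an exponential lower bound for shallow measurements that follow a single use of the unknown unitary. For states, Huang, Preskill and Soleimanifar [12] certify almost every target with single-qubit measurements. Gupta, He and O'Donnell [13] certify every pure target, but they choose each basis using the target and the earlier outcomes of the same run.

The closest experimental idea is cross-entropy benchmarking [14], which has been used to fit gates, Hamiltonians and noise rates [15,16,17]. It is normally justified by supposing that the dynamics produces Porter–Thomas statistics, or by using a known entangling ensemble. To our knowledge it has had no worst-case guarantee for an arbitrary unknown Hamiltonian.

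In this work we give such a guarantee. As in [2], the evolution is interleaved with random single-qubit gates. We keep a record of those gates instead of averaging over them, so that the unknown Hamiltonian supplies the entanglement needed to measure itself.

**Contributions.**

1. We give one SPAM-robust, two-round experiment that tests every bounded Hamiltonian against any $M$ bounded candidates in evolution time $\mathrm{poly}(n,1/\epsilon)\log M$ (Theorem 1). The candidates enter only in post-processing, which is not computationally efficient.
2. This experiment learns, in polynomial evolution time and normalized Frobenius norm, exactly the bounded families that an unrestricted quantum protocol can (Corollary 1).
3. For Hamiltonians or gates with inverse-polynomial coupling across every cut, $O(\log M)$ fully nonadaptive runs of polynomial length suffice (Proposition 2 and Theorem 1).
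4. Long runs are necessary. Without feed-forward, runs with at most $cn/\log n$ evolutions cannot in general distinguish $H$ from $-H$ (Theorem 2).

The main technical step compares two different gates driven by the same random single-qubit layers. If one gate couples every cut, the two outputs decorrelate unless the gates nearly coincide or are nearly related by spin reversal.

**Organization.** Section 2 describes the setting, Section 3 the protocol and Section 4 the main theorem. Section 5 gives the lower bounds and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

### 2.1 Problem Setting

Let $d=2^n$, $\langle F,G\rangle=\mathrm{Tr}(F^\dagger G)/d$ and $\|G\|_F^2=\langle G,G\rangle$. Throughout, a *Hamiltonian* is a traceless Hermitian operator
$$H=\sum_\alpha h_\alpha P_\alpha,\qquad \|H\|\le1,$$
where the $P_\alpha$ are Pauli operators. Other norm bounds follow by rescaling. The error $\|H-H'\|_F$ is the Euclidean distance between the full coefficient vectors.

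We write $|\alpha|$ for the weight of $P_\alpha$, and call $P_\alpha$ odd or even accordingly. The letters $c,C$ denote positive universal constants that may change between occurrences.

A *run* prepares $|0^n\rangle$, alternates layers of single-qubit gates with evolutions $e^{-iHt}$, $t\ge0$, and measures all qubits in the computational basis. There are no ancillas or intermediate measurements.

For a set $A$ of qubits, let $H_A$ be the sum of the terms supported inside $A$. It is the average of $QHQ$ over Paulis $Q$ on the complement, so $\|H_A\|\le1$. A Pauli *crosses* a bipartition, or cut, if it acts on both sides. We call $H$ **$\lambda$-connected** if the terms crossing each cut satisfy $\sum h_\alpha^2\ge\lambda$.

For unitaries we use the trace distance between Choi states,
$$D(U,U')=\sqrt{1-|\langle U,U'\rangle|^2}.$$
Let $\sigma$ be uniform over the $3n$ Paulis of weight one. Write
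$$U^\dagger\sigma U=\sum_\alpha g_\alpha(\sigma)P_\alpha,\qquad |g_\alpha|^2=\mathbb E_\sigma\, g_\alpha(\sigma)^2 .$$
The **connectivity** of $U$ is
$$\kappa(U)=\min_{\text{cuts}}\ \sum_{\alpha\text{ crossing}}|g_\alpha|^2,$$
with $\kappa(U)=1$ if $n=1$.

### 2.2 Noise Models

**Assumption 1.** Runs are independent. They start from the same unknown state $\rho$ and end with the same unknown POVM $\{E_y\}$, where
$$\langle0^n|\rho|0^n\rangle\cdot\frac1d\sum_y\langle y|E_y|y\rangle\ge0.9 .$$

**Assumption 2.** Single-qubit gates are ideal and instantaneous, and the unknown evolution is unitary.

The SPAM errors may be coherent and arbitrarily correlated. Their allowed size does not shrink with the target accuracy. Assumption 2 is stronger than the gate model of [2], and Remark 2 shows that some strengthening is unavoidable.

In every run we apply a random $Z$-string after preparation. We also apply a random Pauli before measurement and undo its bit flips classically. These twirls make the state and the POVM diagonal, and make the readout error independent of the true outcome. The input is then $|e_{\rm in}\rangle$ and the outcome is shifted by $e_{\rm out}$. The pair $e=(e_{\rm in},e_{\rm out})$ is independent of the circuit, and
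$$\Pr[e=0]\ge0.9. \tag{1}$$

## 3 Protocol Overview

The protocol has two stages.

- The first uses the incoherent part of the dynamics to divide the qubits into well-connected clusters.
- The second uses the coherent part to record a fingerprint of each cluster.

The partition is the only information passed between the stages.

### 3.1 Stage 1. Cluster estimation

As observed in [2], the Pauli error rates of a twirled short-time evolution are approximately $t^2h_\alpha^2$. We do not need individual rates. It is enough to estimate the sums $\|H_A\|_F^2$, because the cut $A=S\sqcup S'$ has weight
$$\|H_A\|_F^2-\|H_S\|_F^2-\|H_{S'}\|_F^2 . \tag{2}$$
We estimate all these sums at once and repeatedly split along weak cuts.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $\epsilon,\delta\in(0,1/2)$ and $\lambda=\epsilon^2/(112n)$. There is a nonadaptive experiment with $O(\lambda^{-2}(n+\log(1/\delta)))$ runs that, with probability at least $1-\delta$, returns a partition $\mathcal A$ of the qubits such that*

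1. *$\|H-\sum_{A\in\mathcal A}H_A\|_F\le\epsilon/4$;*
2. *each $H_A$ is $\lambda$-connected on $A$.*

*Each run has expected duration $O(\log(1/\lambda))$ and maximum duration $O(1/\lambda)$.*

*Proof.* We combine the product estimator of Flammia and O'Donnell [18] with a deconvolution of the SPAM errors and an exact differentiation formula. See Appendix B. ∎

### 3.2 Stage 2. Coherent fingerprint

Let $U$ be an unknown unitary. Draw independent layers $V_0,\dots,V_m$ of Haar-random single-qubit gates, run
$$W_U=V_mUV_{m-1}\cdots V_1UV_0,$$
and record the layers and the outcome $y$. For a candidate $U'$, define
$$x_{U'}=d\,|\langle y|W_{U'}|0^n\rangle|^2 .$$
The **score** of $U'$ is $\min(x_{U'},B)$, where $B$ is a universal constant. This is a truncated linear cross-entropy.

**Proposition 2.** *There are universal constants $B,C,c_0>0$ with the following property. Suppose Assumptions 1 and 2 hold, $\kappa(U)\ge\kappa>0$, $0<\epsilon\le1$, and*
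$$m\ge C\left(\frac{n^7}{\kappa}+\frac{n^4}{\epsilon^2}\right).$$
*Then the expected score $\mu(U')$ of any unitary $U'$ satisfies*
$$\mu(U')\ge1.19\ \text{ if }D(U,U')\le \frac{c_0}{\sqrt m},\qquad \mu(U')\le1.17\ \text{ if }D(U,U')\ge\epsilon .$$

*Proof.* The first bound follows from anticoncentration of the true circuit. The second follows from contraction of the joint moment operator of $U$ and $U'$, except near spin reversal, which is treated separately. See Appendix C. ∎

The score is bounded, so $O(\log(M/\delta))$ nonadaptive runs test $M$ candidate gates with failure probability $\delta$. Nothing is assumed about the candidates.

For a Hamiltonian we apply this to $U=e^{-itH_A}$. We isolate $H_A$ by the reshaping technique of [3].

## 4 Main Theorem

**Algorithm 1.** The experiment takes as input only $n,\epsilon,\delta$ and $M$.

1. Run Stage 1 with failure probability $\delta/2$ to obtain $\mathcal A$.
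2. Set $t=1/(8\sqrt n)$, $m=\lceil Cn^{10}/\epsilon^2\rceil$ and $N=\lceil C\log(nM/\delta)\rceil$.
3. For each $A\in\mathcal A$, perform $N$ runs of Stage 2 on the qubits of $A$. Implement each $e^{-itH_A}$ by $s=\lceil Cm\rceil$ steps $Qe^{-itH/s}Q$, with fresh uniformly random Paulis $Q$ outside $A$.

Afterwards, **accept** a candidate $H'$ if both of the following hold:

- $\|H'-\sum_AH'_A\|_F\le\epsilon/2$;
- for every $A$, the average score of $e^{-itH'_A}$ is at least $1.18$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/2)$. Let $H$ be any Hamiltonian, and let $\mathcal C$ be any set of $M$ Hamiltonians independent of the data. With probability at least $1-\delta$, Algorithm 1*

- *accepts every $H'\in\mathcal C$ with $\|H-H'\|_F\le c\,\epsilon/n^5$, and*
- *rejects every $H'\in\mathcal C$ with $\|H-H'\|_F\ge\epsilon$.*

*Stage 1 uses $O(n^2\epsilon^{-4}(n+\log(1/\delta)))$ runs of expected duration $O(\log(n/\epsilon))$. Stage 2 uses $O(n\log(nM/\delta))$ runs of duration $O(n^{10}/\epsilon^2)$, each with $\mathrm{poly}(n,1/\epsilon)$ gates.*

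*If $H$ is promised to be $\lambda$-connected, Stage 1 and the reshaping can be omitted. Then $O(\log(M/\delta))$ nonadaptive runs of depth $m=O(n^9/\lambda+n^5/\epsilon^2)$ give the same guarantee, with acceptance radius $c/\sqrt m$.*

*Proof.* A connected Hamiltonian generates a connected unitary, so Proposition 2 applies to the clusters from Proposition 1. See Appendix D. ∎

**Remark 1.** One may take $\mathcal C$ to contain all Hamiltonians with an $L$-bit description in some fixed language. Then $\log M=O(L)$, and the model may be chosen after inspecting the data. With parameters given to polynomially many bits, this covers sums of polynomially many product operators, tensor-network operators, and sparse Hamiltonians conjugated by polynomial-size circuits.

Say that a protocol *learns* families $\mathcal F_n$ of Hamiltonians if, for all $\epsilon\in(0,1/2)$ and $H\in\mathcal F_n$, it outputs $\hat H$ with $\|\hat H-H\|_F\le\epsilon$ with probability at least $2/3$.

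**Corollary 1.** *With unrestricted classical processing, the following are equivalent.*

1. *Some protocol with arbitrary noiseless quantum operations and memory learns $\mathcal F_n$ in total evolution time $\mathrm{poly}(n,1/\epsilon)$.*
2. *$\mathcal F_n$ has $\epsilon$-nets of size $2^{\mathrm{poly}(n,1/\epsilon)}$ in $\|\cdot\|_F$.*
3. *Under Assumptions 1 and 2, Algorithm 1 learns $\mathcal F_n$ in total evolution time $\mathrm{poly}(n,1/\epsilon)$.*

*Proof.* For $2\Rightarrow3$, let $\mathcal C\subseteq\mathcal F_n$ be a $c\epsilon/n^5$-net and output any accepted candidate. The implication $3\Rightarrow1$ is immediate. For $1\Rightarrow2$, a learner identifies the members of a maximal $3\epsilon$-separated subset. This subset is a $3\epsilon$-net, and Proposition 3 below bounds its size. ∎

## 5 Lower Bounds

The dependence on $\log M$ is necessary, by a standard dimension count.

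**Proposition 3.** *If a quantum protocol with total evolution time at most $T$ identifies each of $M$ Hamiltonians with probability at least $2/3$, then $\log M=O(n(T+1))$.*

The long sequences of Stage 2 are also necessary, even for two known candidates.

**Theorem 2.** *For all sufficiently large $n$ there is a Hamiltonian $H$ with $H^2=\mathbb 1$ and the following property. In every run with at most $cn/\log n$ evolutions, of arbitrary durations, the outcome distributions for $H$ and $-H$ have total variation distance at most $2^{-cn/\log n}$. This holds even with perfect SPAM.*

*Proof.* We take a tensor power of a random reflection on $O(\log n)$ qubits. Branches with even and odd numbers of applications of $H$ then have almost disjoint outcome distributions, which hides their relative sign. Both results are proved in Appendix E. ∎

Here $\|H-(-H)\|_F=2$, yet $2^{\Omega(n/\log n)}$ short runs are needed, even if each is chosen adaptively.

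**Remark 2.** Suppose every gate layer suffers global depolarization at a constant rate $p$, as the gate model of [2] permits. Runs longer than those in Theorem 2 then give outcomes within $(1-p)^{cn/\log n}$ of uniform. So no protocol made of runs, as defined in Section 2.1, can extend Theorem 1 to constant noise per layer.

## 6 Conclusion

We have shown that metric entropy alone decides whether a bounded family of Hamiltonians can be learned, in normalized Frobenius norm, with polynomial experimental cost. One experiment with ideal single-qubit gates suffices for all such families, and it tolerates a constant total SPAM error. Neither entangling control nor advance knowledge of the family is needed.

Three limitations remain. First, evaluating scores and searching the candidates take exponential time in general, and there are cryptographic obstacles to efficient learning at this level of generality [11,19]. Second, the powers of $n$ are large and we have not optimized them. The $\epsilon^{-4}$ cost of Stage 1 may also be improvable, although certification of unstructured Hamiltonians cannot reach the Heisenberg limit [20]. Third, we have not removed Stage 1 for Hamiltonians with weak cuts. Whether one nonadaptive round suffices for every Hamiltonian is open.

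## Appendix A. Preliminaries

### A.1 Spin Reversal

Let $\mathsf L$ be the group of tensor products of $SU(2)$ matrices. Let $\vartheta$ be complex conjugation followed by $Y^{\otimes n}$, and put $\Theta(G)=\vartheta G\vartheta^{-1}$. Then:

- $\Theta(P_\alpha)=(-1)^{|\alpha|}P_\alpha$, and $\Theta$ fixes every element of $\mathsf L$;
- $\vartheta|y\rangle$ is proportional to the complementary string $|\bar y\rangle$;
- $\vartheta^2=(-1)^n$.

The unitaries fixed by $\Theta$ therefore form a copy of $O(d)$ for even $n$, and of the compact symplectic group $Sp(d/2)$ for odd $n$. Let $\mathsf K\supseteq\mathsf L$ be the identity component. Its Lie algebra is spanned by the $iP_\alpha$ of odd weight. The special role of odd interactions was found in [21], and the corresponding SPAM ambiguity appears in [6].

### A.2 Distances

A Pauli of weight $w$ anticommutes with $2w$ Paulis of weight one. So for $G=\sum_\alpha a_\alpha P_\alpha$,
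$$\mathbb E_\sigma\|[\sigma,G]\|_F^2=\frac8{3n}\sum_\alpha|\alpha|\,|a_\alpha|^2. \tag{3}$$

In Lemma 1 and Appendix C, an unsubscripted $\mathbb E$ averages over the layers $V_j$ and a *uniform* string $y$. The coefficients of $U'$ are denoted $g'_\alpha$.

**Lemma 1.**

(a) *$\sum_\alpha|g_\alpha-g'_\alpha|^2\ge\frac8{3n}D(U,U')^2$. The coefficients of $\Theta(U)$ are $(-1)^{|\alpha|+1}g_\alpha$, so $\sum_{\alpha\text{ even}}|g_\alpha|^2\ge\frac2{3n}D(U,\Theta(U))^2$.*

(b) *After multiplying $U$ by a phase, there is a unitary $U_0=\Theta(U_0)$ with $D(U,U_0)\le\|U-U_0\|_F\le\sqrt2\,D(U,\Theta(U))$.*

(c) *Let $x$ be $d$ times the probability of $y$ after applying $W_U$ to a fixed pure state. Let $\tilde x$ be the same quantity with the last $r$ copies of $U$ replaced by $\tilde U$. Then $\mathbb E|x-\tilde x|\le2\sqrt r\,D(U,\tilde U)$.*

*Proof.* (a) The first sum equals $\mathbb E_\sigma\|[\sigma,UU'^\dagger]\|_F^2$. The traceless part of $UU'^\dagger$ has norm $D(U,U')$, so (3) applies. The second claim follows from $\Theta(U)^\dagger\sigma\Theta(U)=-\Theta(U^\dagger\sigma U)$.

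(b) Choose the phase so that $\langle U,\Theta(U)\rangle\ge0$. Then $\|U-\Theta(U)\|_F^2\le2D(U,\Theta(U))^2$. The matrix $G=(U+\Theta(U))/2$ lies in the real or quaternionic matrix algebra fixed by $\Theta$. Take its polar decomposition $G=U_0|G|$ in that algebra. A polar factor is a nearest unitary, so
$$\|U-U_0\|_F\le2\|U-G\|_F=\|U-\Theta(U)\|_F.$$
Finally, $D(U,U_0)$ is the distance from $U$ to the complex line through $U_0$.

(c) Let $W,\tilde W$ be the two circuits. Averaging over $V_{m-1},V_{m-2},\dots$ in turn gives $\mathbb E\,W^\dagger\tilde W=\langle U,\tilde U\rangle^r\mathbb 1$. The output states thus have mean squared overlap at least $1-rD^2$. Their mean trace distance is at most $\sqrt rD$. ∎

### A.3 From Hamiltonians to Gates

**Lemma 2.** *Let $H,H'$ be Hamiltonians on at most $n$ qubits, and let $t=1/(8\sqrt n)$. Then*
$$\tfrac t2\|H-H'\|_F\le D(e^{-itH},e^{-itH'})\le t\|H-H'\|_F .$$
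*If $H$ is $\lambda$-connected with $\lambda\le1$, then $\kappa(e^{-itH})\ge\lambda/(64n^2)$.*

*Proof.* For Hermitian $H_0$, put $G=H-H_0$ and $R=e^{-itH}e^{itH_0}$. The identity
$$R-\mathbb 1=-i\int_0^te^{-iuH}Ge^{iuH_0}\,du$$
gives $\|R-\mathbb 1\|\le t\|G\|$, $\|R-\mathbb 1\|_F\le t\|G\|_F$, and
$$\|R-\mathbb 1+itG\|_F\le\tfrac{t^2}2(\|H\|+\|H_0\|)\|G\|_F .$$
Taking $H_0=H'$ and passing to traceless parts proves the first claim.

For a cut $(S,S')$, take $H_0=H_S+H_{S'}$. Then $G$ is the crossing part of $H$, $\|H_0\|\le2$ and $\|G\|\le3$. Since $R^\dagger\sigma R=\sigma+R^\dagger[\sigma,R]$,
$$\|R^\dagger\sigma R-\sigma+it[\sigma,G]\|_F\le9t^2\|G\|_F .$$
Conjugation by $e^{itH_0}$ preserves the norm of the crossing part. So $e^{itH}\sigma e^{-itH}$ and $R^\dagger\sigma R$ have crossing parts of equal norm.

All terms of $[\sigma,G]$ cross the cut, and all terms of $G$ have weight at least two. By (3), the root mean square crossing norm is at least
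$$\left(\frac{4t}{\sqrt{3n}}-9t^2\right)\|G\|_F\ge\frac{\|G\|_F}{8n}.\qquad∎$$

## Appendix B. Cluster Estimation

*Proof of Proposition 1.* We build an estimator of $\|H_A\|_F^2$ in three steps and then construct the partition.

**Support probabilities.** Apply $V^\dagger e^{-iHt}V$, where $V$ is a product of uniformly random single-qubit Cliffords. The averaged channel draws $\alpha$ with probability $|\langle P_\alpha,e^{-iHt}\rangle|^2$. It then flips each bit in the support of $\alpha$ independently with probability $2/3$.

Let $z$ be the set of flipped bits, and define
$$\phi_A(z)=(-\tfrac12)^{|z\setminus A|}-(-\tfrac12)^{|z|}.$$
A qubit in the support contributes a factor of mean $\frac13-\frac23\cdot\frac12=0$. Hence $\phi_A(z)$ has mean
$$F_A(t)=\sum_{\emptyset\ne\mathrm{supp}\,\alpha\subseteq A}|\langle P_\alpha,e^{-iHt}\rangle|^2\in[0,1].$$

**Removing SPAM.** We observe $y=z+b$, where $b=e_{\rm in}+e_{\rm out}$ is independent of $z$ and vanishes with probability at least $0.9$. Reference runs with $t=0$ give independent copies $b_1,b_2,\dots$ of $b$. Put $\nabla_b\phi(y)=\phi(y)-\phi(y+b)$ and
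$$\hat\phi_A=\sum_{k\ge0}\nabla_{b_1}\cdots\nabla_{b_k}\phi_A(y).$$
The sum terminates at the first $b_k=0$. Its $k$th term has $L^2$ norm at most $2\cdot2^k10^{-k/2}$, so $\hat\phi_A$ has bounded variance.

Let $\mathcal N\phi(y)=\mathbb E_b\,\phi(y+b)$. Then $\|1-\mathcal N\|_{\infty\to\infty}\le0.2$. Given $y$, the mean of $\hat\phi_A$ is $\sum_k(1-\mathcal N)^k\phi_A(y)=\mathcal N^{-1}\phi_A(y)$. Its overall mean is therefore $F_A(t)$.

**Differentiation.** We have $F_A(t)=\sum_\omega a_\omega\cos\omega t$, a finite sum over $|\omega|\le2$. Also $F_A(0)=0$ and $F_A''(0)=2\|H_A\|_F^2$. Inserting the Fourier series
$$\omega^2=\frac43+\frac{16}{\pi^2}\sum_{j\ge1}\frac{(-1)^j}{j^2}\cos\frac{j\pi\omega}2\qquad(|\omega|\le2)$$
gives
$$\|H_A\|_F^2=\frac8{\pi^2}\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}F_A\!\left(\frac{j\pi}2\right).$$
Band-limited sampling of evolution times is also used in [9].

Truncating at $j\le\lceil2/\lambda\rceil$ costs at most $\lambda/2$. Sample $j$ from this range with probability proportional to $j^{-2}$, and multiply $\hat\phi_A$ by the corresponding sign and normalization. The result has bounded variance and bias at most $\lambda/2$. The durations are as stated, and the runs do not depend on $A$.

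Take $N_1=O(\lambda^{-2}(n+\log(1/\delta)))$ samples. Median-of-means estimation gives all $2^n$ values $\|H_A\|_F^2$ within $\lambda$, except with probability $\delta/2$. A fixed supply of $2N_1$ reference runs contains the required $N_1$ zeros, except with probability $\delta/2$.

**The partition.** Start with a single cluster. Split a cluster whenever one of its cuts has estimated weight (2) at most $4\lambda$. Each such estimate has error at most $3\lambda$, so every cut of every final cluster has weight greater than $\lambda$. There are fewer than $n$ splits, and each discards weight at most $7\lambda$. The total discarded weight is at most $7n\lambda=\epsilon^2/16$. ∎

## Appendix C. The Coherent Fingerprint

### C.1 Moment Operators

We use two kinds of unitary representation of pairs of unitaries. Both ignore global phases.

- The **single** representation is $\pi(R,R')=R^{\otimes k}\otimes\bar R^{\otimes k}$ with $k\le3$. Here we always take $U'=U$.
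- The **pair** representation is $\pi(R,R')v=\mathrm{Ad}_R\circ v\circ\mathrm{Ad}_{R'}^{-1}$. It acts on linear maps $v$ of the space of traceless matrices, with the Hilbert–Schmidt norm.

Define Hermitian generators by $\pi(e^{iuG},e^{iuG'})=e^{iuJ(G,G')}$. For a Pauli $P$ put $J_P^\pm=J(P,\pm P)$, so that $\|J_P^\pm\|\le6$.

For a compact group $\mathsf G$, let $\Pi_{\mathsf G}$ be the Haar average of $\pi(R,R)$, which is an orthogonal projector. Write $\Pi=\Pi_{\mathsf L}$. Then
$$\mathbb E\,\pi(W_U,W_{U'})=\mathcal T^m,\qquad\mathcal T=\Pi\,\pi(U,U')\,\Pi .$$

Fix a vector $v=\Pi v$, and define
$$\ell_\pm(P)=\|J_P^\pm v\|,\qquad \mathcal E=\mathbb E_\sigma\|J(U^\dagger\sigma U,U'^\dagger\sigma U')v\|^2 .$$
By local invariance, $\ell_\pm(P)$ depends only on the support of $P$. Also $J_\sigma^+\Pi=0$, so $\ell_+$ vanishes at weight one.

The generator in $\mathcal E$ equals $\pi(U,U')^{-1}J_\sigma^+\pi(U,U')$. Therefore
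$$\mathcal E\le36\,\|(1-\Pi)\pi(U,U')v\|^2=36\left(\|v\|^2-\|\mathcal Tv\|^2\right). \tag{4}$$

In the pair representation, Schur's lemma gives $v(P_\beta)=f(\beta)P_\beta$, where $f$ depends only on the support. Let $\alpha+\beta$ label the product of two Paulis, and write $\beta\sim\alpha$ when they anticommute. Then
$$\ell_\pm(P_\alpha)^2=4\sum_{\beta\sim\alpha}|f(\beta)\mp f(\alpha+\beta)|^2,$$
and hence
$$\ell_+(P_\alpha)^2+\ell_-(P_\alpha)^2=16\sum_{\beta\sim\alpha}|f(\beta)|^2. \tag{5}$$
Moreover, $\mathrm{Re}\langle J_P^+v,J_P^-v\rangle=\|J(P,0)v\|^2-\|J(0,P)v\|^2=0$.

In either representation, $J(aP_\alpha,a'P_\alpha)v$ is a joint eigenvector of the operators $\pi(Q,Q)$, with $Q$ Pauli. Its eigenvalues determine $\alpha$, so different $\alpha$ give orthogonal vectors. It follows that
$$\mathcal E=\sum_\alpha\left[w_\alpha^+\ell_+(P_\alpha)^2+w_\alpha^-\ell_-(P_\alpha)^2\right],\qquad w_\alpha^\pm=\tfrac14|g_\alpha\pm g'_\alpha|^2. \tag{6}$$
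In the single representation $w_\alpha^-=0$.

Equation (6) is why sparsity is unnecessary. Exponentially many small coefficients contribute with the same sign.

### C.2 Comparing Pauli Operators

The next lemma is a quantitative version, for two gates at once, of the generation argument in [21]. It uses word-length comparison in the manner of [22].

**Lemma 3.** *Suppose $\kappa(U)\ge\kappa$, and let $\eta=\sqrt{2\mathcal E/\kappa}$. For nonidentity Paulis $P,Q$ whose weights have equal parity, and for either sign $s$,*
$$|\ell_s(P)-\ell_s(Q)|\le Cn^2\eta .$$

*Proof.* The case $n=1$ is immediate. Let $\Delta(R)=\|\pi(R,R)v-v\|$. This function is subadditive under products, invariant under inversion, and zero on $\mathsf L$. We use three inequalities:
$$\Delta(e^{i\theta P})\le|\theta|\,\ell_+(P), \tag{7}$$
$$\ell_s(RPR^\dagger)\le\ell_s(P)+6\Delta(R)\quad\text{for Clifford }R, \tag{8}$$
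$$\ell_+(iPQ)\le3\ell_s(P)+3\ell_s(Q)\quad\text{if }PQ=-QP. \tag{9}$$
The first follows from the spectral theorem, and the second from conjugating $J_P^s$ by $\pi(R,R)$. The third follows from $[J_P^s,J_Q^s]=-2iJ^+_{iPQ}$.

Call a support *cheap* if $\ell_s\le\eta$ on it for some sign $s$. Since $w_\alpha^++w_\alpha^-\ge|g_\alpha|^2/2$, equation (6) shows that every cut is crossed by a cheap support.

*Step 1: swapping two qubits of a cheap support has $\Delta\le C\eta$.* Suppose the support has size two. Both operators $\exp(\pm\frac{i\pi}4(XX+YY+ZZ))$ equal SWAP up to a phase. So, whichever sign $s$ is cheap,
$$\pi(\mathrm{SWAP},\mathrm{SWAP})=\prod_{P\in\{XX,YY,ZZ\}}e^{i\pi J_P^s/4}.$$
This gives $\Delta(\mathrm{SWAP})\le3\pi\eta/4$.

Suppose instead that the support has size at least three. Apply (9) to two Paulis on it that differ at exactly three positions. This gives $\ell_+\le6\eta$ on every three-element subset.

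On three qubits, the swap of two of them is fixed by $\Theta$, so it lies in the connected group $Sp(4)$. It is therefore a fixed finite product of rotations about Paulis of weight one or three. Now apply (7).

*Step 2: all permutations.* The pairs from Step 1 form a connected graph. Every transposition is a product of at most $2n$ of these swaps, and so has $\Delta\le Cn\eta$. Every permutation has $\Delta\le Cn^2\eta$.

*Step 3: every Pauli of weight three has $\ell_+\le Cn\eta$.* If some cheap support has size at least three, move one of its triples by at most three transpositions and apply (8). Otherwise there is a cheap pair, with some sign $s$. By (8), every pair has $\ell_s\le Cn\eta$. Apply (9) to $X_iX_j$ and $Y_jX_k$.

*Step 4: changing the weight.* Suppose $P$ acts as $X$ on qubit $i$ and trivially on $j$ and $k$. Conjugation by $\exp(\frac{i\pi}4Y_iX_jX_k)$ raises its weight by two. This unitary has $\Delta\le Cn\eta$.

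At most $n/2$ such moves, one permutation and local Cliffords carry the lighter of $P,Q$ to the other. Apply (8) in both directions. ∎

### C.3 Contraction

We use the quadratic Casimir operator, as in [23]. Let $\mathsf G$ be $SU(d)$, or $\mathsf K$ with $n\ge3$. Let $P$ be uniform over the Paulis that span its Lie algebra. Then
$$\mathbb E_P\,(J_P^+)^2\ge1-\Pi_{\mathsf G}. \tag{10}$$

Indeed, the left side is the Casimir operator, normalized to equal one on the defining representation. Its eigenvalue increases with each Dynkin label. On the fundamental representations it is proportional to:

- $j(d-j)$ for $\mathfrak{su}(d)$;
- $j(d+2-j)$, with $j\le d/2$, for $\mathfrak{sp}(d/2)$;
- $j(d-j)$, or $d(d-1)/8$ on the spinors, for $\mathfrak{so}(d)$, where $d\ge16$.

In each case the minimum occurs at the defining representation, $j=1$.

**Lemma 4.** *Suppose $\kappa(U)\ge\kappa$. For $\zeta>0$ put $\gamma=c\,(n^4/\kappa+\zeta^{-2})^{-1}$.*

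(a) *In the pair representation, $\|\mathcal T\|\le1-\gamma$ provided that*
$$\sum_\alpha|g_\alpha-g'_\alpha|^2\ge\zeta^2\quad\text{and}\quad\sum_\alpha|g_\alpha+(-1)^{|\alpha|}g'_\alpha|^2\ge\zeta^2 .$$

(b) *In the single representation, if $\sum_{\alpha\text{ even}}|g_\alpha|^2\ge\zeta^2$, then $\|\mathcal T^r-\Pi_{SU(d)}\|\le(1-\gamma)^r$.*

(c) *In the single representation, if $n\ge3$ and $\Theta(U)=U$, then $\|\mathcal T^r-\Pi_{\mathsf K}\pi(U,U)^r\|\le(1-c\kappa/n^4)^r$.*

*Proof.* Comparing with weight one, Lemma 3 gives
$$\ell_+(P)^2\le Cn^4\mathcal E/\kappa\quad\text{for all odd }P. \tag{11}$$
Next suppose that the weights $w_\alpha^s$ sum to at least $\zeta^2/8$ over one parity class. By (6), some nonidentity member has $\ell_s^2\le8\mathcal E/\zeta^2$. Lemma 3 then gives
$$\ell_s(P)^2\le C(n^4/\kappa+\zeta^{-2})\,\mathcal E \tag{12}$$
for every nonidentity member of that class.

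(a) The hypotheses say that
$$\sum_{\rm odd}w^-+\sum_{\rm even}w^-\ge\frac{\zeta^2}4,\qquad \sum_{\rm odd}w^-+\sum_{\rm even}w^+\ge\frac{\zeta^2}4 .$$
So either $\sum_{\rm odd}w^-\ge\zeta^2/8$, or both even sums are at least $\zeta^2/8$. Using (11) in the first case, we find a parity class on which (12) holds for *both* signs.

Each nonidentity $P_\beta$ anticommutes with at least one eighth of that class. For $n=1$ the class is odd and the fraction is $2/3$. For $n\ge2$, the number of anticommuting Paulis is
$$\tfrac14\left[4^n\pm(-2)^n\big(1-(-1)^{|\beta|}\big)\right]\ge4^n/8 .$$
Averaging (5) over the class gives $\|v\|^2\le C(n^4/\kappa+\zeta^{-2})\mathcal E$. Combine this with (4).

(b) By (11) and (12), the bound (12) holds for $\ell_+$ on all nonidentity Paulis. By (10) and (4), $\|\mathcal Tv\|\le(1-\gamma)\|v\|$ whenever $\Pi_{SU(d)}v=0$. Also $\mathcal T\Pi_{SU(d)}=\Pi_{SU(d)}\mathcal T=\Pi_{SU(d)}$.

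(c) The unitary $U$ normalizes $\mathsf K$, and $\mathsf L\subseteq\mathsf K$. So $\mathcal T$ commutes with $\Pi_{\mathsf K}$ and acts as $\pi(U,U)$ on its range. On the orthogonal complement, apply (11), (10) and (4). ∎

### C.4 Anticoncentration

Given the SPAM error $e$, the density of the data with respect to $\mathbb E$ is
$$x^e=d\,|\langle y+e_{\rm out}|W_U|e_{\rm in}\rangle|^2 .$$

**Lemma 5.** *There is a universal constant $C_3$, and for each $\xi\in(0,1]$ a constant $C_\xi$, with the following property. If $\kappa(U)\ge\kappa$ and $m\ge C_\xi n^7/\kappa$, then for each $e$ there is a random variable $\tilde x\ge0$ with*
$$\mathbb E|x^e-\tilde x|\le\xi,\qquad\mathbb E\tilde x^2\ge\tfrac43,\qquad\mathbb E\tilde x^3\le C_3 .$$

*Proof.* We will take $\tilde x$ to be $x^e$, possibly with some copies of $U$ replaced. Then $\mathbb E\tilde x=1$. Conditioned on everything except the last gate on qubit 1, $\tilde x$ is uniform on an interval starting at zero. Its conditional second moment is thus $4/3$ times its squared conditional mean. Jensen's inequality gives $\mathbb E\tilde x^2\ge4/3$.

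For $n\le2$, take $\tilde x=x^e\le4$. For $n\ge3$, put $r=\lceil Cn^5/\kappa\rceil$ and consider two cases.

*Case 1: $D(U,\Theta(U))\ge\xi/(8\sqrt r)$.* By Lemma 1(a), Lemma 4(b) applies with $\zeta^2=c\xi^2/(nr)$. The assumed depth gives $\|\mathcal T^m-\Pi_{SU(d)}\|\le d^{-3}$ for $k=3$. The Haar third moment is at most $6$, so $\tilde x=x^e$ has third moment at most $7$.

*Case 2: $D(U,\Theta(U))<\xi/(8\sqrt r)$.* Lemma 1(b) gives $U_0=\Theta(U_0)$ with $\|U-U_0\|_F\le\xi/(4\sqrt r)$. Then
$$\sqrt{\kappa(U_0)}\ge\sqrt\kappa-2\|U-U_0\|_F\ge\sqrt\kappa/2 .$$
Define $\tilde x$ by replacing the last $r$ copies of $U$ with $U_0$. Lemma 1(c) gives $\mathbb E|x^e-\tilde x|\le\xi$.

By Lemma 4(c), the third moment operator of the last block is within $d^{-3}$ of that of $RU_0^r$, with $R$ Haar-random in $\mathsf K$. It remains to check that $\mathbb E_R|\langle a|R|b\rangle|^6\le Cd^{-3}$ for all unit vectors $a,b$.

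The group $Sp(d/2)$ is transitive on the complex unit sphere, which gives the bound $6d^{-3}$. For $SO(d)$, split $a$ and $b$ into real and imaginary parts. Each of the four resulting terms has sixth moment at most $15d^{-3}$. ∎

### C.5 Proof of Proposition 2

Write $x'=x_{U'}$ and $h(u)=\min(u,B)$. Then
$$\mu(U')=\mathbb E_e\,\mathbb E[x^eh(x')].$$
Fix $B=250C_3$ and $\xi=1/(2000B)$, and apply Lemma 5.

For any $x''\ge0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[x^e|h(x')-h(x'')|\big]\le B\xi+C_3^{1/3}\sqrt{B\,\mathbb E|x'-x''|}.$$
We can therefore fix a universal $c_0\le1$ such that, for every $e$,
$$\mathbb E|x'-x''|\le2c_0\quad\Longrightarrow\quad\mathbb E\big[x^e|h(x')-h(x'')|\big]\le0.001. \tag{13}$$

**Close candidates.** The function $uh(u)$ is $2B$-Lipschitz on $u\ge0$, and it is at least $u^2-u^3/(4B)$. Lemma 5 gives
$$\mathbb E[x^0h(x^0)]\ge\tfrac43-\tfrac{C_3}{4B}-2B\xi=\tfrac43-0.002 .$$
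If $D(U,U')\le c_0/\sqrt m$, Lemma 1(c) gives $\mathbb E|x'-x^0|\le2c_0$. By (1), (13) and positivity of the score,
$$\mu(U')\ge0.9\left(\tfrac43-0.003\right)>1.19 .$$

**Distant candidates.** Suppose $D(U,U')\ge\epsilon$. Put $r=\lceil C(n^5/\kappa+n^2/\epsilon^2)\rceil$, so that $c_0/\sqrt r\le\epsilon/2$. The hypothesis on $m$ makes $m/(n^2r)$ as large a constant as we need.

*Case 1: $D(U',\Theta(U))\ge c_0/\sqrt r$.* Note that $D(U',\Theta(U))=D(U,\Theta(U'))$. By Lemma 1(a), both hypotheses of Lemma 4(a) hold with $\zeta^2=c/(nr)$. Hence $\|\mathcal T^m\|\le0.001\,d^{-2}$ in the pair representation.

Expand each input and output projector into its identity and traceless parts. This expresses $\mathbb E[(x^e-1)(x'-1)]$ as $d^2$ times an average of matrix elements of $\mathcal T^m$ between vectors of norm at most one. Since $\mathbb Ex^e=\mathbb Ex'=1$, we obtain $\mathbb E[x^ex']\le1.001$ for every $e$. Thus $\mu(U')\le1.001$.

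*Case 2: $D(U',\Theta(U))<c_0/\sqrt r$.* Now $D(U,\Theta(U))\ge\epsilon/2$, which forces $n\ge2$. By Lemma 1(a), Lemma 4(b) applies with $\zeta^2=\epsilon^2/(6n)$. So the last block
$$R=V_mU\cdots UV_{m-r}$$
has second moment operator within $0.001\,d^{-2}$ of the Haar value.

Obtain $x''$ from $x'$ by replacing the last $r$ copies of $U'$ with $\Theta(U)$. By Lemma 1(c) and (13), this changes the expected score by at most $0.001$. The last block of the modified candidate circuit is $\Theta(R)$. Therefore
$$x^e=d\,|\langle y+e_{\rm out}|R|\psi\rangle|^2,\qquad x''=d\,|\langle\bar y|R|\phi\rangle|^2,$$
where the unit vectors $\psi,\phi$ are independent of $R$.

For Haar-random $R$, the mean of $x^ex''$ is at most $2$, by Cauchy–Schwarz. When $e=0$, the two output vectors are orthogonal, and the mean is
$$\frac{d^2-d\,|\langle\psi|\phi\rangle|^2}{d^2-1}\le\frac{16}{15}.$$
By (1),
$$\mu(U')\le0.9\cdot\tfrac{16}{15}+0.1\cdot2+0.002<1.17.\qquad∎$$

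## Appendix D. Main Theorem

*Proof of Theorem 1.* Condition on a partition that satisfies Proposition 1. By Lemma 2, each gate $e^{-itH_A}$ has connectivity at least $c\epsilon^2/n^3$. So $m=\lceil Cn^{10}/\epsilon^2\rceil$ meets the hypothesis of Proposition 2 at gate accuracy $\epsilon/(32n)$. The proof of that proposition uses only the bit-flip form of the SPAM errors and (1). Both persist on restriction to $A$.

The average of $QHQ$ is $H_A$. A second-order Taylor expansion shows that one averaged reshaping step is within $Ct^2/s^2$, in diamond norm, of evolution under $H_A$ for time $t/s$. The law of a run thus changes by at most $Cmt^2/s$ in total variation. Our choice of $s$ changes each expected score by at most $0.004$.

Apply Hoeffding's inequality and a union bound over at most $nM$ pairs of a cluster and a candidate. Except with probability $\delta/2$, every average score is within $0.008$ of the corresponding value $\mu$ in Proposition 2.

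*Acceptance.* Suppose $\|H-H'\|_F\le c\epsilon/n^5$. The part of $H'$ that joins different clusters has norm at most $\epsilon/4+c\epsilon/n^5\le\epsilon/2$. By Lemma 2, every cluster has gate distance at most $c_0/\sqrt m$. So all tests pass.

*Rejection.* Suppose $\|H-H'\|_F\ge\epsilon$ and $H'$ passes the first test. The part of $H-H'$ that joins different clusters has norm at most $3\epsilon/4$. By orthogonality,
$$\sum_A\|H_A-H'_A\|_F^2\ge\tfrac7{16}\epsilon^2 .$$
Some cluster therefore has $\|H_A-H'_A\|_F\ge\epsilon/(2\sqrt n)$. By Lemma 2 its gate distance is at least $\epsilon/(32n)$, so its test fails.

The resource bounds follow from Proposition 1 and the choices of $m$, $s$ and $N$.

Finally, suppose $H$ is $\lambda$-connected; we may take $\lambda\le1$. Apply Proposition 2 directly to $e^{-itH}$, with $\kappa=\lambda/(64n^2)$ and gate accuracy $\epsilon/(16\sqrt n)$. Lemma 2 and Hoeffding's inequality give the last claim. ∎

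## Appendix E. Lower Bounds

### E.1 Proof of Proposition 3

Purify the protocol, keeping all measurement records, and call its final state $\psi(H)$. For complex $z$ we have $\|e^{-izHt}\|\le e^{|z|t}$. Every branch has total duration at most $T$, so induction over the branches gives $\|\psi(zH)\|\le e^{|z|T}$.

By Cauchy's estimate on $|z|=2$, the part of $\psi(H)$ that is homogeneous of degree $k$ in $H$ has norm at most $e^{2T}2^{-k}$. Truncation at degree $K=\lceil3T\rceil+7$ therefore has error at most $2^{-7}$.

All the truncated vectors lie in one subspace. Its dimension is at most the number of monomials, which is at most $4^{nK}$. Project the $M$ final states onto it. Each is still identified with weight at least $1/2$, while the sum of these weights is at most the dimension. Hence $M\le2\cdot4^{nK}$. ∎

### E.2 Proof of Theorem 2

For unit vectors let $\mathrm{ov}(u,u')=\sum_y|u_y||u'_y|$. Put $b=\lceil7\log_2n\rceil$ and $q=2^b$, and let $m\le n$.

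Let $R$ be a reflection on $b$ qubits and let $V_0,\dots,V_m$ be product unitaries. For $S\subseteq\{1,\dots,m\}$, define
$$u_S=V_mR^{[m\in S]}V_{m-1}\cdots V_1R^{[1\in S]}V_0|0^b\rangle .$$

**Lemma 6.** *There is a universal $c_1>0$ such that, for large $n$, some traceless reflection $R$ satisfies $\mathrm{ov}(u_S,u_{S'})\le1-c_1$ for all product unitaries $V_j$, whenever $|S|$ is odd and $|S'|$ is even.*

*Proof.* Take $R=WZ_1W^\dagger$ with $W$ Haar-random in $SU(q)$. In the unnormalized Hilbert–Schmidt metric, this group has Ricci curvature at least $cq$. We use three standard consequences for an $L$-Lipschitz function $f$ [25,26]:

- the heat flow at time $\tau$ reduces its Lipschitz constant to at most $e^{-cq\tau}L$;
- $\mathrm{Var}f\le CL^2/q$;
- $\Pr[f\ge\mathbb Ef+a]\le e^{-cqa^2/L^2}$.

First fix the $V_j$ and $S,S'$, and write $u=u_S$, $u'=u_{S'}$. The substitution $W\mapsto WX_1$ sends $R$ to $-R$. So $(u,u')$ has the same law as $(-u,u')$.

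*Gaussian approximation.* We follow the second-order Poincaré method [24]. Fix $y$ and let $F=\sqrt q\,(u_y,u'_y)\in\mathbb R^4$. Its first and second derivatives along unit left-invariant vector fields are bounded by $Cm\sqrt q$ and $Cm^2\sqrt q$.

Let $G$ be the integral over all times of the heat flow of $F-\mathbb EF$. The Laplacian of $G$ is $-(F-\mathbb EF)$. The heat flow commutes with invariant derivatives, so the first and second derivatives of $G$ are bounded by $Cm/\sqrt q$ and $Cm^2/\sqrt q$.

Hence $\Gamma_{ij}=\langle\nabla F_i,\nabla G_j\rangle$ is $Cm^3$-Lipschitz, and
$$\mathbb E|\Gamma_{ij}-\mathbb E\Gamma_{ij}|\le Cm^3/\sqrt q\le Cn^{-1/2}.$$
Integration by parts gives
$$\mathbb E[(F_j-\mathbb EF_j)\varphi(F)]=\sum_i\mathbb E[\partial_i\varphi(F)\,\Gamma_{ij}].$$
In particular $\mathbb E\Gamma=\mathrm{Cov}F$.

Let $\Phi$ be an independent Gaussian vector with the same mean and covariance as $F$. Interpolate by
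$$F_\theta=\mathbb EF+\sqrt\theta\,(F-\mathbb EF)+\sqrt{1-\theta}\,(\Phi-\mathbb EF).$$
The preceding identity and Gaussian integration by parts give
$$\frac d{d\theta}\mathbb E\varphi(F_\theta)=\frac12\sum_{i,j}\mathbb E\big[\partial_{ij}\varphi(F_\theta)\,(\Gamma_{ij}-\mathbb E\Gamma_{ij})\big].$$
So $|\mathbb E\varphi(F)-\mathbb E\varphi(\Phi)|\le Cn^{-1/2}\|\nabla^2\varphi\|_\infty$. Smoothing at scale $n^{-1/4}$ bounds this difference by $\zeta=Cn^{-1/4}$ for every $2$-Lipschitz function $\varphi$.

*Mean overlap.* Write $\Phi=(\Phi_1,\Phi_2)\in\mathbb C^2$. By the sign symmetry, $\Phi_1$ is centered and uncorrelated with $\Phi_2$, hence independent of it. Put $s_y^2=\mathbb E|\Phi_1|^2=q\,\mathbb E|u_y|^2$.

A centered planar Gaussian satisfies $\inf_a\mathbb E\big||\Phi_1|-a\big|\ge c_2s_y$ for a universal $c_2>0$. This follows by scaling and by compactness of the covariance matrices of trace one. Taking $\varphi(z,z')=\big||z|-|z'|\big|$ gives
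$$q\,\mathbb E(|u_y|-|u'_y|)^2\ge(c_2s_y-\zeta)_+^2\ge\tfrac12c_2^2s_y^2-\zeta^2 .$$
The average of $s_y^2$ over $y$ is one. Therefore $2-2\,\mathbb E\,\mathrm{ov}(u,u')\ge c_2^2/2-\zeta^2$. For large $n$ this gives $\mathbb E\,\mathrm{ov}(u,u')\le1-3c_1$, with $c_1=c_2^2/24$.

*All settings at once.* The overlap is $4m$-Lipschitz in $W$. It thus exceeds $1-2c_1$ with probability at most $e^{-cq/m^2}\le e^{-cn^5}$.

Take a net of mesh $c_1/(2b(m+1))$ for each single-qubit gate. Including the choices of $S$ and $S'$, there are $e^{O(n\log^2n)}$ cases. A union bound gives one $R$ that works for all of them. Passing from the net to arbitrary gates adds at most $c_1$. ∎

To prove the theorem, let $H=R^{\otimes\lfloor n/b\rfloor}$, acting trivially on any remaining qubits. Expand each evolution as
$$e^{\mp it_jH}=\cos t_j\mp i\sin t_j\,H .$$
The output states for $\pm H$ are $\psi_{\rm even}\pm\psi_{\rm odd}$. These collect the branches with an even and an odd number of factors $H$, respectively.

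Each branch has a coefficient of modulus at most one and is a product over the blocks. The overlap is multiplicative over blocks. By Lemma 6, the total variation distance is at most
$$2\sum_y|\psi_{\rm even}(y)|\,|\psi_{\rm odd}(y)|\le4^m(1-c_1)^{\lfloor n/b\rfloor}.$$
For $m\le cn/\log n$ with $c$ small enough, this is at most $2^{-cn/\log n}$. ∎
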